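# Smoothness of MoreauGrad: A Short Proof via Quadratic Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

MoreauGrad, introduced by Zhang and Farnia, explains a classifier through the gradient of its Moreau envelope. Its robustness rests on one theorem: for a $\lambda$-weakly convex function and $0<\rho<1/\lambda$, this gradient has an explicit formula and is Lipschitz with constant $1/\min\{\rho,1/\lambda-\rho\}$. We prove the theorem, with its sharp constant, by expanding one square and factoring one quadratic. The proof needs no duality, no envelope theorem, no preliminary estimate on the proximal map, and no case distinction on $\rho$. The same approach proves the gradient and soft-thresholding identities for Sparse and Group-Sparse MoreauGrad. We show that the Lipschitz bounds claimed for these two variants fail under weak convexity alone, and we prove a corrected version.

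## 1 Introduction

A saliency map is hard to trust if a small change of the input can alter it completely. Zhang and Farnia [1] address this problem by replacing a score function $g$ with its Moreau envelope $g^\rho$ before differentiating. Their main guarantee [1, Theorem 1] identifies $\nabla g^\rho$ and bounds its Lipschitz constant when $g$ is weakly convex. A second statement [1, Theorem 2] extends the guarantee to envelopes with a sparsity penalty.

The usual proofs first establish differentiability through conjugate functions, Danskin's theorem, or the theory of the convex case. They then bound an auxiliary object, such as the proximal map or a Taylor remainder, and convert that bound into one for the gradient.

In this paper, we estimate the candidate gradient $v$ directly. With $\tau=1/\lambda-\rho$, weak convexity says that the increments of $x$ and $v$ satisfy

$$\langle \Delta x-\rho\,\Delta v,\ \Delta x+\tau\,\Delta v\rangle\ge 0 .$$

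After Cauchy–Schwarz, the left side factors, and one factor is the desired Lipschitz bound. Differentiability then takes one more line. The theorem is well known and its existing proofs are not long, so the gain lies in removing their intermediate results. Our contributions are:

- A short proof of all three parts of [1, Theorem 1] from the definitions.
- An elementary proof of the identities in [1, Theorem 2], for any convex penalty.
- A counterexample to the Lipschitz claims of [1, Theorem 2 and Corollary 2], together with a corrected bound.

## 2 Related Work

**Envelopes of Convex Functions.** The convex case is due to Moreau [2]; see also [3, Chapter 12]. We borrow two classical devices from this theory. One is adding the optimality inequalities at two points. The other is proving differentiability by squeezing the increment of the envelope between two bounds.

**Envelopes of Weakly Convex Functions.** The closest earlier result is that of Hoheisel, Laborde and Oberman [4, Corollary 3.4], restated in [5, Lemma 3.1]. It already contains the gradient formula and the sharp constant. Davis and Drusvyatskiy [6, Lemma 2.5] obtain the constant from two quadratic bounds and Alexandrov's theorem, and our inequality (3) contains their upper bound. Renaud, Leclaire and Papadakis [7] collect proofs of many properties of the envelope. Our Lemma 1 is the standard argument behind their Lemma 3.1.

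Bauschke, Moursi and Wang [8] show that the proximal map is cocoercive and that its complement is conically nonexpansive. The two-point inequality displayed above is the usual hypomonotonicity of subgradients and is algebraically equivalent to these properties. We claim no novelty for that inequality. What we have not seen elsewhere is the direct route from it to the full theorem by factorization.

**Two-sided Quadratic Bounds.** A two-sided quadratic bound on the Taylor remainder implies a Lipschitz gradient. Elementary proofs are given by Berger et al. [9] and by Kryštof and Zajíček [10, Theorem 3.1]. We reproduce a form of their argument for the corrected sparse bound. Theorem 1 does not use it.

## 3 Preliminaries

### 3.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$. For a quantity $q$ depending on $x$ and two inputs $x_1,x_2$, we write $\Delta q=q(x_1)-q(x_2)$.

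**Definition 1.** For $\mu\in\mathbb R$, a function $f:\mathbb R^d\to\mathbb R$ is *$\mu$-weakly convex* if $f+\frac\mu2\|\cdot\|^2$ is convex. Equivalently, for all $p,a\in\mathbb R^d$ and $t\in[0,1]$,

$$f(p+ta)-f(p)\le t\Big[f(p+a)-f(p)+\frac{\mu(1-t)}2\|a\|^2\Big].\tag{1}$$

Throughout, $g:\mathbb R^d\to\mathbb R$ is $\lambda$-weakly convex with $\lambda>0$, and

$$0<\rho<\frac1\lambda,\qquad \tau:=\frac1\lambda-\rho,\qquad m:=\min\{\rho,\tau\},\qquad M:=\max\{\rho,\tau\}.$$

A convex $g$ is covered for every $\rho>0$ by taking $\lambda=1/(2\rho)$, which gives $m=\rho$.

### 3.2 The Moreau Envelope

**Definition 2.** The *Moreau envelope* of $g$ is

$$g^\rho(x):=\min_{y\in\mathbb R^d}\ g(y)+\frac1{2\rho}\|y-x\|^2,$$

and *MoreauGrad* is $\mathrm{MG}_\rho:=\nabla g^\rho$.

The objective is finite and strongly convex, hence continuous and coercive. It therefore has a unique minimizer $p(x)$. We set

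$$v(x):=\frac{x-p(x)}\rho .$$

## 4 MoreauGrad: A Factorization-based Analysis

The following is [1, Theorem 1]. There, Part 1 is written as $\nabla g^\rho(x)=\nabla g(p(x))$, which presupposes that the right side exists. Our wording also covers the points where it does not.

**Theorem 1.** *The envelope $g^\rho$ is differentiable, and the following hold.*

1. *The vector $\nabla g^\rho(x)$ is a subgradient of $g$ at $p=p(x)$, meaning that*
$$g(p+a)\ge g(p)+\langle\nabla g^\rho(x),a\rangle-\tfrac\lambda2\|a\|^2\quad\text{for all }a.$$
*In particular, $\nabla g^\rho(x)=\nabla g(p)$ whenever $g$ is differentiable at $p$.*

2. *For every $x$, $\ \nabla g^\rho(x)=-\frac1\rho\,(p(x)-x)$.*

3. *For all $x_1,x_2$,*
$$\|\nabla g^\rho(x_1)-\nabla g^\rho(x_2)\|\le\frac{\|x_1-x_2\|}{\min\{\rho,\frac1\lambda-\rho\}}.$$

*Proof.* See Appendix A.1. ∎

**Corollary 1.** *If $\|h\|\le\epsilon$, then $\|\mathrm{MG}_\rho(x+h)-\mathrm{MG}_\rho(x)\|\le\epsilon/m$.*

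The quantitative part of the proof is the single line

$$0\le\langle \Delta x-\rho\Delta v,\ \Delta x+\tau\Delta v\rangle\le\big(\|\Delta x\|-m\|\Delta v\|\big)\big(\|\Delta x\|+M\|\Delta v\|\big).\tag{2}$$

This line also explains the form of the constant. Replacing $\Delta v$ by $-\Delta v$ exchanges $\rho$ and $\tau$, so the bound is symmetric in these two parameters.

For comparison, the shortest earlier route we know imports the gradient formula from convex analysis. It then shows that $p$ is $(1-\rho\lambda)$-cocoercive and deduces a Lipschitz constant for $p$. Finally, it derives

$$\|\Delta x-\Delta p\|^2\le\|\Delta x\|^2+(2\rho\lambda-1)\|\Delta p\|^2$$

and treats $\rho\lambda\le\frac12$ and $\rho\lambda>\frac12$ separately. Line (2) replaces all of these estimates, and it makes the imported gradient formula unnecessary.

| Proof | Gradient formula | Sharp constant |
|---|---|---|
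| Zhang and Farnia [1] | Danskin's theorem | Duality of strong convexity and smoothness, then a bound for a difference of convex functions |
| Cocoercivity route (cf. [4, 8]) | Conjugacy or the convex case | Two estimates on $p$, then two cases |
| Davis and Drusvyatskiy [6] | Quoted from earlier work | Two quadratic bounds, then Alexandrov's theorem (replaceable by [9, 10]) |
| This paper | One-line squeeze | Factorization (2) |

## 5 Sparse and Group-Sparse Envelopes

**Definition 3.** For a convex penalty $r:\mathbb R^d\to\mathbb R$, let

$$E(x):=\min_{\delta\in\mathbb R^d}\ g(x+\delta)+\frac1{2\rho}\|\delta\|^2+r(\delta),$$

and let $\delta(x)$ be the unique minimizer. For $\eta>0$, the map $\delta(x)/\rho$ is *Sparse MoreauGrad* when $r=\eta\|\cdot\|_1$. It is *Group-Sparse MoreauGrad* when $r(\delta)=\eta\sum_i\|\delta_{S_i}\|$ for given groups $S_i$ of coordinates.

Write $\operatorname{prox}_{\rho r}(y)$ for the minimizer of $z\mapsto\frac12\|z-y\|^2+\rho r(z)$. When the groups partition the coordinates, the group soft-thresholding map $\mathrm{GST}_\alpha$ shortens each block $y_{S_i}$ to length $\max\{\|y_{S_i}\|-\alpha,0\}$ and keeps its direction. The map $\mathrm{ST}_\alpha$ is the case of singleton groups.

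**Theorem 2.** *For every convex penalty $r$, the following hold.*

1. *If $g$ is differentiable at $x+\delta(x)$, then $E$ is differentiable at $x$ and $\nabla E(x)=\nabla g(x+\delta(x))$.*

2. *If $E$ is differentiable at $x$, then $\delta(x)=\operatorname{prox}_{\rho r}(-\rho\nabla E(x))$. This equals $\mathrm{ST}_{\rho\eta}(-\rho\nabla E(x))$ for the sparse penalty, and $\mathrm{GST}_{\rho\eta}(-\rho\nabla E(x))$ for the group penalty of a partition.*

3. *If $\nabla g$ exists and is $\beta$-Lipschitz, then $\nabla E$ and $\delta/\rho$ are both $\max\{\beta,1/\tau\}$-Lipschitz.*

*Proof.* See Appendix A.2. ∎

Parts 1 and 2 are the identities of [1, Theorem 2], assuming only that the gradients in them exist. Part 3 differs from [1, Theorem 2 and Corollary 2], which assert the constant $1/m$ under weak convexity alone. That assertion is false, even for convex quadratics.

**Proposition 1.** *Fix $\rho,\eta,N>0$ and let $r=\eta\|\cdot\|_1$ on $\mathbb R^2$. For the convex function*

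$$g(y)=\frac{(y_1-Ny_2)^2}{2\rho}-\eta y_1,$$

*the Lipschitz constants of both $\nabla E$ and $\delta/\rho$ are at least $N/(2\rho)$.*

*Proof.* See Appendix A.3. ∎

Since $N$ is arbitrary, no bound in terms of $\rho,\lambda,\eta$ alone can hold. Singleton groups give the same conclusion for the group penalty. Part 3 nevertheless recovers the claimed constant in an important case.

**Corollary 2.** *Suppose that $\nabla g$ is $\beta$-Lipschitz with $\beta\le1/m$, for instance with $\beta=\lambda$. Then a perturbation of norm at most $\epsilon$ changes $\nabla E$, Sparse MoreauGrad and Group-Sparse MoreauGrad by at most $\epsilon/m$.*

This covers the Gaussian-smoothed scores of [1, Proposition 1], where $\lambda$ is obtained as a Lipschitz constant of the gradient.

## 6 Closed-form Examples

### 6.1 Sharpness of the Constants

Let $d=1$ and $g(x)=cx^2/2$ with $c\ge-\lambda$. Then $(g^\rho)'(x)=cx/(1+\rho c)$. The slope equals $-1/\tau$ at $c=-\lambda$ and tends to $1/\rho$ as $c\to\infty$. Thus the constant in Theorem 1 is optimal.

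Now take $r=\eta|\cdot|$ and $\beta\ge\lambda$. For $c=\beta$, we have $\delta(x)=0$ and $E(x)=g(x)$ on $|x|\le\eta/\beta$, so $E'$ has slope $\beta$ there. For $c=-\lambda$ and $x>\eta/\lambda$, we have $\delta(x)=\frac\rho\tau(x-\eta/\lambda)$, so $E'$ has slope $-1/\tau$. Hence the constant for $\nabla E$ in Theorem 2 is optimal when $\beta\ge\lambda$.

### 6.2 Necessity of Differentiability

If $g=r=\eta|\cdot|$, the triangle inequality gives $E=g$. The sparse envelope of a nonsmooth function can therefore be nondifferentiable.

## 7 Conclusion

The smoothness theorem behind MoreauGrad follows from one expansion and one factorization, with the optimal constant. The identities for the sparse variants are equally elementary, but their Lipschitz bounds require more than weak convexity. A Lipschitz gradient suffices. We have not determined the optimal dependence on $\beta$ for the sparse map $\delta/\rho$ itself.

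## Appendix A Proofs

Both theorems use the following standard consequence of Definition 1.

**Lemma 1.** *Let $f$ be $\mu$-weakly convex. If $f(p+a)-f(p)\ge\langle v,a\rangle-o(\|a\|)$ as $a\to0$, then $f(p+a)-f(p)\ge\langle v,a\rangle-\frac\mu2\|a\|^2$ for every $a$.*

*Proof.* The left side of (1) is at least $t\langle v,a\rangle-o(t)$. Divide by $t$ and let $t\downarrow0$. ∎

### A.1 Proof of Theorem 1

**Expansion.** Write $p=p(x)$ and $v=v(x)$, so that $g^\rho(x)=g(p)+\frac\rho2\|v\|^2$. Testing $y=p+a$ in Definition 2 gives $g^\rho(x+h)\le g(p+a)+\frac1{2\rho}\|\rho v+h-a\|^2$. Expanding the square,

$$g^\rho(x+h)-g^\rho(x)-\langle v,h\rangle\ \le\ g(p+a)-g(p)-\langle v,a\rangle+\frac{\|h-a\|^2}{2\rho}.\tag{3}$$

For $h=0$, this is the hypothesis of Lemma 1. Hence

$$g(p+a)-g(p)\ge\langle v,a\rangle-\frac\lambda2\|a\|^2\quad\text{for all }a.\tag{4}$$

**Factorization.** Add (4) at $x_1$ with $a=-\Delta p$ to (4) at $x_2$ with $a=\Delta p$. This gives $\langle\Delta p,\Delta p+\frac1\lambda\Delta v\rangle\ge0$. Substituting $\Delta p=\Delta x-\rho\Delta v$ and applying Cauchy–Schwarz,

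$$\begin{aligned}
0&\le\langle\Delta x-\rho\Delta v,\ \Delta x+\tau\Delta v\rangle\\
&\le\|\Delta x\|^2+|\tau-\rho|\,\|\Delta x\|\,\|\Delta v\|-\rho\tau\|\Delta v\|^2\\
&=\big(\|\Delta x\|-m\|\Delta v\|\big)\big(\|\Delta x\|+M\|\Delta v\|\big).
\end{aligned}$$

The last factor is positive unless $\Delta x=\Delta v=0$. Therefore $\|\Delta v\|\le\|\Delta x\|/m$.

**Squeeze.** Apply (3) with $a=0$, once at $x$ with step $h$ and once at $x+h$ with step $-h$:

$$\langle v(x+h)-v(x),h\rangle-\frac{\|h\|^2}{2\rho}\ \le\ g^\rho(x+h)-g^\rho(x)-\langle v(x),h\rangle\ \le\ \frac{\|h\|^2}{2\rho}.$$

Since $v$ is Lipschitz, both ends are $O(\|h\|^2)$. Thus $g^\rho$ is differentiable with $\nabla g^\rho=v$, which proves Parts 2 and 3. The inequality in Part 1 is (4). It is an equality at $a=0$, so $v=\nabla g(p)$ whenever that gradient exists. ∎

### A.2 Proof of Theorem 2

Let $k=\frac1{2\rho}\|\cdot\|^2+r$, which is $(-1/\rho)$-weakly convex. Fix $x$, and write $\delta=\delta(x)$ and $p=x+\delta$. Definition 3 reads

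$$E(x+h)-E(x)=\min_b\ \big[g(p+h+b)-g(p)\big]+\big[k(\delta+b)-k(\delta)\big].\tag{5}$$

Taking $h=0$ or $h=-b$ shows that $k(\delta+b)-k(\delta)$ is at least each of

$$g(p)-g(p+b)\qquad\text{and}\qquad E(x-b)-E(x).$$

Let $v$ denote $\nabla g(p)$ in Part 1 and $\nabla E(x)$ in Part 2. In either case, $k(\delta+b)-k(\delta)\ge-\langle v,b\rangle-o(\|b\|)$, so Lemma 1 gives

$$k(\delta+b)-k(\delta)\ge-\langle v,b\rangle+\frac{\|b\|^2}{2\rho}\quad\text{for all }b.\tag{6}$$

**Part 1.** By Lemma 1, the first bracket in (5) is at least $\langle v,h+b\rangle-\frac\lambda2\|h+b\|^2$. Since $\rho+\tau=1/\lambda$, Cauchy–Schwarz gives $\lambda\|h+b\|^2\le\|h\|^2/\tau+\|b\|^2/\rho$. Together with (6), these facts give the lower bound below, and the choice $b=0$ in (5) gives the upper bound:

$$-\frac{\|h\|^2}{2\tau}\ \le\ E(x+h)-E(x)-\langle v,h\rangle\ \le\ g(p+h)-g(p)-\langle v,h\rangle.\tag{7}$$

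Both ends are $o(\|h\|)$, so $\nabla E(x)=v$.

**Part 2.** By (6), $\delta$ minimizes

$$k(z)+\langle v,z\rangle=\frac1{2\rho}\|z+\rho v\|^2+r(z)-\frac\rho2\|v\|^2.$$

Hence $\delta=\operatorname{prox}_{\rho r}(-\rho v)$.

For the group penalty of a partition, the proximal problem separates into blocks of the form $\frac12\|z-y\|^2+\rho\eta\|z\|$. At a fixed length $s=\|z\|$, it is best to align $z$ with $y$. Minimizing $\frac12(s-\|y\|)^2+\rho\eta s$ over $s\ge0$ then gives $s=\max\{\|y\|-\rho\eta,0\}$. This is $\mathrm{GST}_{\rho\eta}$, and it is $\mathrm{ST}_{\rho\eta}$ for singleton groups.

**Part 3.** Let $L=\max\{\beta,1/\tau\}$ and $R_x(z)=E(z)-E(x)-\langle\nabla E(x),z-x\rangle$. Integrating $\nabla g$ along a segment bounds the right side of (7) by $\frac\beta2\|h\|^2$. Thus $|R_x(z)|\le\frac L2\|z-x\|^2$ for all $x,z$.

We finish as in [9, 10]. Write $v=\nabla E$ and take $x_1\ne x_2$. The function $R_{x_2}-R_{x_1}$ is affine with gradient $\Delta v$. On the sphere with diameter $[x_1,x_2]$, its absolute value is at most

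$$\tfrac L2\big(\|z-x_1\|^2+\|z-x_2\|^2\big)=\tfrac L2\|\Delta x\|^2.$$

Its maximum and minimum on that sphere differ by $\|\Delta v\|\,\|\Delta x\|$. Hence $\|\Delta v\|\le L\|\Delta x\|$.

Finally, add (6) at $x_1$ with $b=-\Delta\delta$ to (6) at $x_2$ with $b=\Delta\delta$. This gives $\|\Delta\delta\|^2/\rho\le-\langle\Delta v,\Delta\delta\rangle$, so $\|\Delta\delta\|/\rho\le\|\Delta v\|\le L\|\Delta x\|$. ∎

### A.3 Proof of Proposition 1

Let $x=(0,s)$ with $0\le s\le2\rho\eta/N^2$, and let $\delta=(Ns/2,\,0)$. Then

$$\nabla g(x+\delta)=\Big(-\frac{Ns}{2\rho}-\eta,\ \frac{N^2s}{2\rho}\Big),\qquad -\nabla g(x+\delta)-\frac\delta\rho=\Big(\eta,\ -\frac{N^2s}{2\rho}\Big).$$

The last vector is a subgradient of $\eta\|\cdot\|_1$ at $\delta$, because $\delta_1\ge0$, $\delta_2=0$ and $N^2s/(2\rho)\le\eta$. The objective is convex, so $\delta(x)=\delta$. By Part 1 of Theorem 2, $\nabla E(x)=\nabla g(x+\delta)$.

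As the input moves from $(0,0)$ to $(0,s)$, the first coordinates of $\delta/\rho$ and $\nabla E$ each change by $Ns/(2\rho)$ in absolute value. Both Lipschitz constants are therefore at least $N/(2\rho)$. ∎

The example also locates the gap in [1]. The proof there treats $\mathrm{Id}+\operatorname{prox}_{\rho r}\circ\,\rho\nabla g$ as $(1-\rho\lambda)$-strongly monotone. Here that map fixes $0$ and sends $(Ns/2,s)$ to $(0,s)$, so its modulus of strong monotonicity is at most $1/(1+N^2/4)$.
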